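\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\sL}{\mathsf L}
\newcommand{\sm}{\mathsf m}
\newcommand{\bO}{\mathbf O}
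\newcommand{\Sch}{\mathfrak S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quadratic Random Wave Equations\\ Below Spectral Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the dyadic spectral Galerkin approximations of the renormalized equation
\[
 \partial_t^2u+\gamma\partial_tu+Au+u^2-\infty=\sqrt{2\gamma}\,\xi,\qquad\gamma\ge0,
\]
converge almost surely on a random time interval. Here $\xi$ is space-time white noise, and the data are a Gaussian free field and a white-noise velocity, plus any perturbation of finite energy. The operator $A$ acts on a finite measure space. We assume only a Bernstein inequality of dimension $d<4$ and a product estimate for smooth functions, and we use no dispersive estimate. The counterterm is a deterministic function of space and time. For $d<7/2$ it can be taken to be the Wick counterterm. In this class of operators, the thresholds $4$ and $7/2$ are sharp at the level of Picard iterates.

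The theorem covers all closed three-manifolds, Dirichlet problems with measurable elliptic coefficients on arbitrary bounded domains of $\R^3$, and $(1-\Delta)^\alpha$ on closed three-manifolds for $\alpha>3/4$. The proof uses no tree expansion. Schatten flattenings control the fluctuations of the exact linearized flow, and a fluctuation--dissipation identity controls its mean.
\end{abstract}

\medskip
\noindent\textbf{Keywords.} Stochastic nonlinear wave equation; hyperbolic $\Phi^3$ model; spectral dimension; Schatten estimates; Gaussian Poincar\'e inequality; pathwise cutoff convergence.

\medskip
\noindent\textbf{MSC 2020.} 60H15, 35L71, 35R60, 60H07.

\section{Introduction}

The local theory of the three-dimensional quadratic wave equation with white noise \cite{GKO,OOT} rests on Fourier series, finitely many stochastic trees, paracontrolled random operators, a cancellation in their covariance contraction, and Strichartz estimates. Zhao \cite{Zhao} showed that one of these layers does not need independent Fourier modes. When the Gaussian fields are described by covariance synthesis maps, Schatten norms of flattenings still control the centered part of the paracontrolled operator. That paper treats neither the contraction nor the nonlinear equation.

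Here we solve the nonlinear equation, for equilibrium Gaussian data, with bounds on the synthesis maps as the only geometric input. Each layer of the flat theory has to be replaced.

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Flat theory & Replacement \\
\midrule
Fourier series & stationary covariance synthesis maps \\
counting and Strichartz estimates & Bernstein inequality and interpolation \\
finite tree expansion & Poincar\'e inequality for the exact linearized flow \\
cancellation in the contraction & fluctuation--dissipation identity \\
Borel--Cantelli over dyadic blocks & localization in Gaussian space, zero--one law \\
\bottomrule
\end{tabular}
\end{center}

We write $\Sch_r$ for the Schatten classes, with norms $\norm\cdot_r$, where $r=\infty$ is the operator norm. Multiplication by a function $f$ is denoted by $[f]$, and $x\otimes y$ is the operator $h\mapsto x\ip yh$. Spaces are real. For complex interpolation we complexify them and read adjoints as transposes. Implicit constants depend only on the constants in Assumption~\ref{ass}, the total measure, and the exponents fixed in Section~\ref{sec:norm}.

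The closest earlier results are on $\mathbb T^3$. Gubinelli, Koch and Oh \cite{GKO} solved the undamped stochastic equation locally. Oh, Okamoto and Tolomeo \cite{OOT} treated the damped equation and constructed its global Gibbs dynamics at weak coupling. Renormalized wave equations on compact surfaces were solved by Oh, Robert and Tzvetkov \cite{ORT}. On three-manifolds, Burq and Tzvetkov \cite{BT} treated the cubic equation with random data of positive regularity. We know of no earlier result at free-field regularity on a general three-manifold or domain. For fractional dispersion on $\mathbb T^3$, Zhao \cite{Zhao2} solved a two-speed quadratic system for $12/13<\alpha\le1$, using the gap between the speeds to control the contraction. Parabolic equations on rough spaces are studied in \cite{CY}.

Several ideas are borrowed. Flattening estimates for random operators come from Deng, Nahmod and Yue \cite{DNY}, and we use them in the Schatten form of \cite{Zhao}. Estimating a stochastic object by its mean and its Malliavin derivative is the spectral gap method of Linares, Otto, Tempelmayr and Tsatsoulis \cite{LOTT}. They apply it term by term to a parabolic model, whereas we apply it to the solution itself. Our identity for the mean is a nonstationary form of the fluctuation--dissipation relation \cite{Kubo}. It takes the place of the symmetrization in \cite{GKO} and the sine cancellation in \cite{BDNY}. The passage to all cutoffs uses the IMS localization formula \cite{CFKS}.

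The mechanism is as follows. The Malliavin derivative of the linearized propagator is trilinear in the propagator. In a suitable norm, its fluctuation is therefore bounded by the cube of its size. The difficulty is the mean, which diverges by power counting once $d\ge3$. The symplectic structure and the stationarity of the linear field turn this mean into a covariance, which is again a fluctuation. The nonlinear solution is not stationary, and one further unknown $W$ measures the defect. This gives a closed system of six quantities, the same for every $d<4$.

\subsection{Main theorem}

Theorem~\ref{thm:final} gives the full statement, including the topologies.

\begin{theorem}[Main theorem, condensed form]\label{thm:intro}
Let $A$ satisfy the Bernstein and product inequalities of Assumption~\ref{ass} with $d<4$, and let $\gamma\ge0$. There are deterministic counterterms $c_N(t,x)$ such that the following holds almost surely. For every $(v_0,v_1)\in H^1\times L^2$, the solutions $u_N$ of the Galerkin problem \eqref{eq:gal} and the renormalized squares $u_N^2-c_N$ converge along all dyadic $N$, on a time interval of positive length. If $d<7/2$, one can take $c_N$ to be the Wick counterterm $\sigma_N$.
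\end{theorem}

The result is local in time and concerns Galerkin approximations. It needs the linear field to be stationary, so it does not contain the theorem of \cite{GKO}, where the data are deterministic. For $d\ge7/2$ the counterterm is constructed but is not explicit. Examples and the two thresholds are discussed in Section~\ref{sec:examples}.

\subsection{Organization of the proof}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:two} contains the flattening estimates and the exact identities for one Galerkin system. Section~\ref{sec:three} runs a bootstrap for two consecutive cutoffs, assembles all cutoffs on one event, and ends with the final theorem and its applications.

\subsection{The model}\label{sec:setup}

\subsubsection{Spectral hypotheses}

Let $(M,\mu)$ be a finite measure space and let $A\ge1$ be self-adjoint on $L^2=L^2(M)$. Put $\norm f_{H^s}=\norm{A^{s/2}f}_{L^2}$ and $P_N=\mathbf 1_{[1,N]}(\sqrt A)$.

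\begin{assumption}\label{ass}
There are $d,a_0,s_0,C_0>0$ such that, for all $N\ge1$,
\begin{equation}\label{eq:ass}
 \norm{P_Nf}_{L^\infty}\le C_0N^{d/2}\norm f_{L^2},\qquad
 \norm{f_1f_2}_{H^{a_0}}\le C_0\norm{f_1}_{H^{s_0}}\norm{f_2}_{H^{s_0}}.
\end{equation}
\end{assumption}

The number $a_0$ may be small and $s_0$ large. By the first inequality, $A$ has an orthonormal eigenbasis, $Ae_n=\omega_n^2e_n$, with $\sum_{\omega_n\le N}e_n(x)^2\lesssim N^d$.

\subsubsection{The stationary field and its synthesis maps}

Let $\Psi(t)=\sum_n\Psi_n(t)e_n$, $t\in\R$, be the stationary centered Gaussian solution of
\[
 \partial_t^2\Psi+\gamma\partial_t\Psi+A\Psi=\sqrt{2\gamma}\,\xi
\]
for which $\Psi(t)$ and $\dot\Psi(t)$ are independent, with covariances $A^{-1}$ and $1$. Let $\cH$ be the Gaussian Hilbert space spanned by the $\Psi_n(t)$, and let $\zeta$ be its canonical cylindrical Gaussian vector. The letter $g$ denotes an independent copy of $\zeta$. Define $S_t,\pi_t:\cH\to L^2$ by
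\[
 S_th=\E[\Psi(t)h],\qquad \pi_th=\E[\dot\Psi(t)h].
\]
Then $\Psi(t)=S_t\zeta$, $S_tS_t^*=A^{-1}$ and $\pi_t\pi_t^*=1$. Time translation is an orthogonal group on $\cH$. Let $\sL$ be minus its skew-adjoint generator. Then
\begin{equation}\label{eq:stat}
 \partial_tS_t=\pi_t,\qquad \sL S_t^*=-\pi_t^*,\qquad S_t\pi_s^*=-\pi_tS_s^*,\qquad S_t\pi_t^*=0.
\end{equation}
For $t\ge s$, the operator $S_t\pi_s^*=\E[\Psi(t)\otimes\dot\Psi(s)]$ solves the homogeneous equation with data $(0,1)$ at time $s$. It is therefore the Duhamel kernel.

\subsubsection{The Galerkin problem}

For $N\in\{1,2,4,\dots\}$ we consider the finite-dimensional system
\begin{equation}\label{eq:gal}
 \begin{gathered}
 \partial_t^2u_N+\gamma\partial_tu_N+Au_N+P_N(u_N^2-c_N)=\sqrt{2\gamma}\,P_N\xi,\\
 (u_N,\partial_tu_N)(0)=P_N\bigl(\Psi(0)+v_0,\ \dot\Psi(0)+v_1\bigr).
 \end{gathered}
\end{equation}
The Wick counterterm is $\sigma_N(x)=\sum_{\omega_n\le N}\omega_n^{-2}e_n(x)^2$.

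\section{Flattening bounds and flow identities}\label{sec:two}

\subsection{An interpolated norm for synthesis maps}\label{sec:norm}

Fix $d_*$ with $\max\{d,3\}<d_*<4$, and set
\[
 \vartheta=\frac2{d_*},\qquad \frac1{p_0}=\frac2{d_*}-\frac12,\qquad
 \frac1p=1-\frac2{d_*},\qquad \frac1q=1-\frac3{d_*},\qquad \frac1\rho=\frac3{d_*}-\frac12.
\]
Then $\vartheta>1/2$, $2<p<q<\infty$, $2<\rho<4$, and
\begin{equation}\label{eq:exp}
 \frac1{p_0}+\frac1p=\frac1q+\frac1\rho=\frac12,\qquad \frac1\rho=\frac1{p_0}+\frac1{d_*}.
\end{equation}
We use multilinear complex interpolation, reiteration, and the interpolation of vector-valued $L^2$ spaces \cite[Chapters 4 and 5]{BL} and of Schatten classes \cite{Simon}.

Choose $m>2$ large, $s>d/m$ small and $\eta>0$ small, so that $s'=(1-\eta)s+\eta s_0<1-d/d_*$. Bernstein's inequality gives $H^s\subset L^{2m/(m-2)}$, so multiplication maps $H^s\times L^m$ to $L^2$. Put
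\[
 E_1=H^{s'},\qquad E_2=[L^m,H^{s_0}]_\eta\cap E_1,\qquad a=\eta a_0.
\]
Interpolating with the product inequality in \eqref{eq:ass} gives
\begin{equation}\label{eq:prod}
 \norm{f_1f_2}_{H^a}\lesssim\norm{f_1}_{E_1}\norm{f_2}_{E_2}.
\end{equation}
Let $\cO$ and $\cD$ be the completions of the finite-rank operators $T:\cH\to E_2$ under
\[
 \norm T_\cO=\norm T_{\cH\to E_1},\qquad \norm T_\cD=\bigl(\E\norm{Tg}_{E_2}^2\bigr)^{1/2}.
\]
Define $\cX_\tau=[\cO,\cD]_\tau$ and $\cX=\cX_\vartheta$. Since $\cD\subset\cO$, these spaces decrease with $\tau$. All their norms satisfy $\norm{TO}\le\norm T\norm O_\infty$ for operators $O$ on $\cH$. Interpolation also gives $\cX\subset\Sch_{d_*}(\cH,L^2)$.

The block $T=(P_{2N}-P_N)S_t$ has $\norm T_\cO\lesssim N^{s'-1}$. The Gaussian field $Tg$ has pointwise variance $O(N^{d-2})$, so $\norm T_\cD\lesssim N^{s'-1+d/2}$. Hence $\norm T_\cX\lesssim N^{s'-1+d/d_*}$, and for some $\eps>0$,
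\begin{equation}\label{eq:block}
 \norm{(P_{2N}-P_N)S_t}_\cX+\norm{P_{2N}-P_N}_{H^a\to L^2}\lesssim N^{-2\eps}.
\end{equation}

\subsection{Flattening estimates}

Let $\sm(T_1,T_2):\cH\otimes\cH\to H^a$ be the map $h_1\otimes h_2\mapsto T_1h_1\cdot T_2h_2$. We write $L^2_g$ for the mean-square norm with respect to $g$.

\begin{lemma}[Bilinear and trilinear bounds]\label{lem:flat}
Let $T_1,T_2,T_3$ lie in the unit ball of $\cX$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item We have $\norm{\sm(T_1,T_2)}_{p_0}\lesssim1$. In particular $\norm{T_1}_{\cH\to L^4}\lesssim1$, and
$\norm{R[T_1g]T_2}_{L^2_g\Sch_2}\lesssim\norm R_p$ for every operator $R$ from $H^a$ to a Hilbert space.
\item $\norm{T_1^*[\phi]T_2}_{d_*/2}\lesssim\norm\phi_{H^{-a}}$.
\item $\norm{T_1O[T_2g]T_3}_{L^2_g\cX}\lesssim\norm O_{H^a\to\cH}$.
\item $\norm{T_1^*[T_2g]T_3}_{L^2_g\Sch_\rho}\lesssim1$. This also holds if any one of the three factors lies instead in the unit ball of $\Sch_\rho(\cH,H^{-a})$.
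\end{enumerate}
\end{lemma}

\begin{proof}
By density we may take the operators to have finite rank. By \eqref{eq:prod},
\[
 \norm{T_1^*[\phi]T_2}_2^2=\E\norm{T_1^*(\phi\,T_2g)}^2
 \lesssim\norm\phi_{H^{-a}}^2\norm{T_1}_\cO^2\norm{T_2}_\cD^2.
\]
By symmetry and interpolation, the same bound holds on $\cD\times\cO$ and on $\cX_{1/2}\times\cX_{1/2}$. By duality, it says that $\sm(T_1,T_2)$ is bounded. On $\cD\times\cD$, \eqref{eq:prod} bounds both
\[
 \norm{\sm(T_1,T_2)}_2^2=\E\norm{T_1g\cdot T_2g'}_{H^a}^2
 \quad\text{and}\quad
 \tr(OT_1^*[\phi]T_2)=\E\ip\phi{T_1O^*g\cdot T_2g},
\]
where $g'$ is another independent copy and $O$ is any contraction. So in this case $\sm(T_1,T_2)\in\Sch_2$ and $T_1^*[\phi]T_2\in\Sch_1$. Now $\cX=[\cX_{1/2},\cD]_{2\vartheta-1}$, and interpolation gives (b) and the first claim of (a). For the last claim of (a), the left side equals $\norm{R\,\sm(T_1,T_2)}_2$, and we use \eqref{eq:exp}.

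For (c), \eqref{eq:prod} bounds the trilinear map from $\cO\times\cD\times\cO$ to $L^2_g\cO$. It is also bounded from $\cD\times\cO\times\cD$ to $L^2_g\cD$. To see this, write $T_1O[T_2g]T_3g'=T_1(O[T_3g']T_2)g$, condition on $g'$, and use the ideal property of $\cD$. Interpolation gives a bound from $\cX_\vartheta\times\cX_{1-\vartheta}\times\cX_\vartheta$ to $L^2_g\cX_\vartheta$. Finally $\cX_\vartheta\subset\cX_{1-\vartheta}$, because $\vartheta>1/2$.

For (d), consider the form $\int T_1h_1\,T_2h_2\,T_3h_3\dd\mu$. Let $F_n:\cH\otimes\cH\to\cH$ be its flattening with leg $n$ as output. The non-commutative Khintchine inequality \cite{LPP} states, for $2\le\rho<\infty$, that
\[
 \Bigl\|\sum_n g_nX_n\Bigr\|_{L^2_g\Sch_\rho}\lesssim
 \Bigl\|\Bigl(\sum_n X_nX_n^*\Bigr)^{1/2}\Bigr\|_\rho+\Bigl\|\Bigl(\sum_n X_n^*X_n\Bigr)^{1/2}\Bigr\|_\rho.
\]
In our case the right side is $\norm{F_1}_\rho+\norm{F_3}_\rho$. We bound all three flattenings.

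If all factors lie in $\cX$, then $F_3=T_3^*\sm(T_1,T_2)\in\Sch_{d_*}\cdot\Sch_{p_0}\subset\Sch_\rho$, and likewise for $F_1,F_2$. Otherwise we may assume that $T_3$ is the exceptional factor. Then $F_3\in\Sch_\rho$ because $\sm(T_1,T_2)$ is bounded. Since $F_1^*h=T_3^*[T_1h]T_2$,
\[
 \norm{F_1}_\infty\lesssim\norm{T_1}_\cO\norm{T_2}_\cD\norm{T_3}_\infty,\qquad
 \norm{F_1}_2=\norm{F_3}_2\lesssim\norm{T_1}_\cD\norm{T_2}_\cO\norm{T_3}_2.
\]
For $T_1,T_2\in\cX_{1/2}$, the midpoint of these bounds is $\norm{F_1}_4\lesssim\norm{T_3}_4$. We also have $\norm{F_1}_2=\norm{F_3}_2\lesssim\norm{T_3}_2$. Interpolating in $T_3$ gives $F_1\in\Sch_\rho$, and $F_2$ is symmetric.
\end{proof}

\subsection{The linearized flow}

Fix a cutoff $\Pi=P_N$. From now on $S_t$ stands for $\Pi S_t$, while $\pi_t$ is not projected. Thus $\sL S_t^*=-\pi_t^*\Pi$. Let $\cV\subset H^a\cap L^\infty$ be the finite-dimensional span of products of two elements of the range of $\Pi$. Let $c:[0,T]\to\cV$ be bounded and Borel, with $T\le1$. For $v_0=v_1=0$, \eqref{eq:gal} reads
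\begin{equation}\label{eq:mild}
 u(t)=S_t(\zeta+Z_t),\qquad Z_t=-\int_0^t\pi_r^*\Pi Q(r)\dd r,\qquad Q=u^2-c.
\end{equation}
We view $u$ as a function of the path $\Pi\Psi\in C^1$. It is smooth on the open set where the solution exists on $[0,T]$. For a function $F$ of the path, define
\[
 D_hF=F'(\Psi)[S_\cdot h]\quad(h\in\cH),\qquad \cT F=-F'(\Psi)[\dot\Psi].
\]
So $D$ is the Malliavin derivative, and $\cT$ translates the linear field in time. We apply $\cT$ only to functions that are smooth in the $C^0$ topology. For $h$ in the domain of $\sL$,
\begin{equation}\label{eq:comm}
 D_h\cT F=\cT D_hF-D_{\sL h}F.
\end{equation}

For all $t,s\in[0,T]$, in either order, let $J(t,s)$ be the operator on $\cH$ solving
\[
 \partial_tJ(t,s)=-2\pi_t^*\Pi[u(t)]S_tJ(t,s),\qquad J(s,s)=1.
\]
With oriented integrals, put
\begin{gather*}
 K(t,s)=S_tJ(t,s),\qquad B(t,s)=2[u(t)]K(t,s),\\
 Y_t=\int_0^tS_r^*Q(r)\dd r,\qquad \Gamma(t,s)=\int_s^tS_r^*B(r,s)\dd r,\\
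 W_t=\sL Y_t+\cT Y_t,\qquad \Gamma'=\sL\Gamma-\Gamma\sL+\cT\Gamma,\qquad K'(t,s)=\pi_t\Gamma'(t,s).
\end{gather*}
By \eqref{eq:stat}, $\sL Y_t=Z_t$, $J=1+\sL\Gamma$ and $K(t,s)=S_t+\pi_t\Gamma(t,s)$. The operator $\sL\Gamma$ is trace class, and by \eqref{eq:sympl} below so is the closure of $\Gamma\sL$.

\begin{lemma}[Flow identities]\label{lem:flow}
We have
\begin{gather}
 \Gamma(t,s)^*=-\Gamma(s,t),\label{eq:sympl}\\
 Du(t)=K(t,0),\quad DQ(t)=B(t,0),\quad DY_t=\Gamma(t,0),\quad DW_t=\Gamma'(t,0).\label{eq:first}
\end{gather}
With $y(r)=D_hu(r)$ and $y'(r)=\pi_rD_hW_r$,
\begin{align}
 D_hJ(t,s)&=-2\int_s^tJ(t,r)\pi_r^*\Pi[y(r)]K(r,s)\dd r,\label{eq:DJ}\\
 D_hK(t,s)&=-2\int_s^tK(t,r)\pi_r^*\Pi[y(r)]K(r,s)\dd r,\label{eq:DK}\\
 D_hB(t,s)&=2[y(t)]K(t,s)-2\int_s^tB(t,r)\pi_r^*\Pi[y(r)]K(r,s)\dd r,\label{eq:DB}\\
 D_h\Gamma(t,s)&=2\int_s^tK(r,t)^*[y(r)]K(r,s)\dd r,\label{eq:DG}\\
 D_h\Gamma'(t,s)&=2\int_s^t\Bigl(K'(r,t)^*[y(r)]K(r,s)+K(r,t)^*[y'(r)]K(r,s)\notag\\
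 &\qquad\quad+K(r,t)^*[y(r)]K'(r,s)\Bigr)\dd r
 -2K(r,t)^*[y(r)]K(r,s)\Big|_{r=s}^{r=t}.\label{eq:DGp}
\end{align}
\end{lemma}

\begin{proof}
The forward and backward equations for $J$ give
\[
 \partial_t\Gamma=2S_t^*[u(t)](S_t+\pi_t\Gamma),\qquad
 \partial_s\Gamma=-2(S_s^*-\Gamma\pi_s^*)[u(s)]S_s.
\]
By the second equation, $-\Gamma(s,t)^*$ solves the first, and it vanishes at $t=s$. This proves \eqref{eq:sympl}. Differentiating \eqref{eq:mild} gives $h+D_hZ_t=J(t,0)h$. Together with \eqref{eq:comm}, this yields \eqref{eq:first}.

Variation of constants gives \eqref{eq:DJ}, and hence \eqref{eq:DK} and \eqref{eq:DB}. It also gives \eqref{eq:DG}, because the propagator of $\partial_tX=2S_t^*[u(t)]\Pi\pi_tX$ from time $r$ to time $t$ is $J(r,t)^*$.

Since $S_r\pi_r^*=0$, we have $\partial_rK(r,s)=\Pi\pi_r+\pi_r\sL\Gamma(r,s)$. Therefore
\[
 \cT K(r,s)-K(r,s)\sL=K'(r,s)-\partial_rK(r,s).
\]
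By \eqref{eq:comm}, $D_h\Gamma'$ is obtained from \eqref{eq:DG} by applying $K\mapsto\cT K-K\sL$ to each of the factors $K(r,t)$, $K(r,0)$, $K(r,s)$ in turn and adding. The three terms containing $\partial_r$ form a total derivative. This proves \eqref{eq:DGp}.
\end{proof}

\subsection{The fluctuation--dissipation identity}

Write $D^sF=DF\circ J(0,s)$. This is the derivative with respect to the state at time $s$. In particular $D^su(t)=K(t,s)$ and $D^sQ(t)=B(t,s)$.

On a set $\{\norm Q_{L^2_TL^2}\le C\}$, \eqref{eq:mild} bounds $u-\Pi\Psi$. Such a set is therefore closed in $C^1$. On it, Gronwall's inequality bounds the quantities above and their derivatives by $\exp(C'(1+\norm{\Pi\Psi}_{C^1}))$, which has all moments. Call a scalar $X$ \emph{admissible} if it vanishes outside such a set, is a locally Lipschitz function of finitely many modes of $\Psi$ in $C^1$, and $|X|+|DX|$ has all moments.

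\begin{proposition}[Fluctuation--dissipation]\label{prop:fdt}
If $X$ is admissible, then
\begin{gather}
 \E\bigl[D^sX+X(W_s-Z_s)\bigr]=\E[DX]=\E[X\zeta],\label{eq:fdt}\\
 \E[X\,\cT\Gamma(t,s)]=-2\,\E\int_s^tK(r,t)^*[\Pi\pi_rD^rX]K(r,s)\dd r.\label{eq:TG}
\end{gather}
\end{proposition}

\begin{proof}
Let $F$ be a scalar component of $Y_s$ or $\Gamma(t,s)$. Write $F'[\psi]=\int\ip{f(r)}{\psi(r)}\dd r$, with $f(r)$ in the range of $\Pi$. Then $\sL DF=-\int\pi_r^*f(r)\dd r$. Gaussian integration by parts in $\dot\Psi(r)$ gives
\begin{equation}\label{eq:ibp}
 \E[X\,\cT F]=\E\ip{DX}{\sL DF}.
\end{equation}
Indeed, the term in which the derivative falls on $f$ pairs the symmetric form $F''$ with the antisymmetric kernel $S_{r'}\pi_r^*$, so it vanishes. By \eqref{eq:sympl},
\[
 \sL(DY_s)^*=-\sL\Gamma(0,s)=1-J(0,s),\qquad \sL K(r,0)^*=-J(0,r)\pi_r^*\Pi.
\]
Insert the first formula in \eqref{eq:ibp} and use $\cT Y_s=W_s-Z_s$ to get the first equality in \eqref{eq:fdt}. The other equality is the usual Gaussian integration by parts. The second formula and \eqref{eq:DG} give \eqref{eq:TG}.
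\end{proof}

\section{Bootstrap, dyadic assembly, and pathwise convergence}\label{sec:three}

Let $\kappa>0$ be small, and let $N_1$ be a dyadic number that is large in terms of $\kappa$. Until Section~\ref{sec:final} we assume $A\ge N_1^2$. Implicit constants do not depend on $\kappa$ or $N_1$. For $k\ge0$ put
\[
 N_k=2^{k-1}N_1,\qquad \Pi_k=P_{N_k},\qquad \theta_k=N_k^{-\eps}.
\]
A subscript $k$ refers to the system \eqref{eq:mild} with cutoff $\Pi_k$ and a counterterm $c_k$. Level $0$ is trivial, since $\Pi_0=0$. By \eqref{eq:block} we may assume
\begin{equation}\label{eq:small}
 \norm{S_{k,t}}_\cX+\frac{\norm{S_{k+1,t}-S_{k,t}}_\cX}{\theta_k}\le\kappa^6,\qquad
 \norm{\Pi_{k+1}-\Pi_k}_{H^a\to L^2}\le\theta_k,\qquad
 \sum_k\theta_k^{1/2}\le\kappa^2.
\end{equation}
The \emph{Wick case} means that $d_*\le7/2$ and $c_k=\sigma_{N_k}$ for all $k$.

\subsection{The two-level control norm}

Fix $k$ and $\theta\in[\theta_k,1]$. For $i,j\in\{k,k+1\}$, differentiate level $i$ along the flow of level $j$:
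\[
 K_{ij}(t,s)=D_j^su_i(t),\qquad B_{ij}(t,s)=D_j^sQ_i(t),\qquad \Lambda_{ij}(t,s)=D_j^sW_{i,t}.
\]
Thus $K_{ii}=K_i$ and $B_{ii}=B_i$.

The quantities $Q$, $B$ and $W$ can be bounded only after composition with a deterministic Schatten operator. A \emph{test system} on $[0,T]$ consists of the following data.
\begin{itemize}[leftmargin=1.6em]
\item Three \emph{marked points}, adjoined disjointly to $[0,T]$ and carrying times $0,t_1,t_2\in[0,T]$. We let $\nu$ be Lebesgue measure on $[0,T]$ plus unit masses at the marked points.
\item For each point $t$, marked or not, \emph{tests} $R_t\in\Sch_p(H^a,\ell^2)$ and $R'_t\in\Sch_q(\cH,\ell^2)$. They have norm at most one and are Borel in $t$.
\end{itemize}
Put $\hat R_t=R_t\oplus A^{1-d_*/2}$. Then $\norm{\hat R_t}_p\lesssim1$, because $\sum_n\omega_n^{-d_*}\lesssim1$. Define
\[
 \bO_{ij}=\bigl(\kappa^{-5}K_{ij},\ \kappa^{-5}\hat R_tB_{ij},\ \kappa^{-5}\Gamma_i',\ \kappa^{-5}\Lambda_{ij},\ \kappa^{-4}\hat R_tQ_i,\ \kappa^{-3}R_t'W_i\bigr).
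\]
The norm of such a tuple is the sum of the norms of its entries in
\[
 L^4(\nu^2;\cX),\quad L^2(\nu^2;\Sch_2),\quad L^2(\nu^2;\Sch_\rho),\quad L^2(\nu^2;\Sch_\rho),\quad L^2(\nu;\ell^2\oplus L^2),\quad L^2(\nu;\ell^2).
\]

For an array $x$ of vectors indexed by $\{k,k+1\}^n$, let
\[
 \tn x=\sum_{I\subset\{1,\dots,n\}}\theta^{-|I|}\norm{\Delta_Ix}.
\]
Here $\Delta_I$ takes differences in the indices in $I$ and sets the others equal to $k$. This norm is submultiplicative on arrays with distinct indices. It does not increase when two indices are identified, because $\theta\le1$ and
\begin{equation}\label{eq:diag}
 x_{k+1,k+1}-x_{kk}=(\Delta_{\{1\}}+\Delta_{\{2\}}+\Delta_{\{1,2\}})x.
\end{equation}
Hence \emph{every multilinear estimate holds for arrays}. By \eqref{eq:small}, $\tn{S_t}\le\kappa^6$ in $\cX$. Also $\tn\Pi\le2$, as a map $H^a\to L^2$ or $L^2\to H^{-a}$.

The control norm is $\Xi=\Xi_k(\theta)=\tn\bO$. We set $\Xi=\infty$ if either solution fails to exist on $[0,T]$. Fix a smooth nonincreasing $\varphi$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty]$, and put $\chi=\varphi(\Xi)$.

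\begin{lemma}[Derivative bound]\label{lem:lip}
On $\{\Xi\le4\}$, with $l\in\{k,k+1\}$ as a third array index,
\begin{equation}\label{eq:lip}
 \int\E_g\tn{(D_l^\sigma\bO)g}^2\dd\nu(\sigma)\lesssim\kappa^2.
\end{equation}
The function $\min\{\Xi,4\}$ is $O(\kappa)$-Lipschitz along $\cH$. Moreover,
\begin{gather}
 \int\tn{D_l^\sigma\chi}^2\dd\nu(\sigma)\lesssim\kappa^2\mathbf 1_{\{3\le\Xi\le4\}}\quad\text{almost surely},\label{eq:Dchi}\\
 \E\tn{\chi\bO-\E[\chi\bO]}^2\lesssim\kappa^2.\label{eq:poinc}
\end{gather}
\end{lemma}

\begin{proof}
Take $h=J_l(0,\sigma)g$ in Lemma~\ref{lem:flow}. Then
\[
 y_i(r)=K_{il}(r,\sigma)g,\qquad y_i'(r)=\pi_r\Lambda_{il}(r,\sigma)g.
\]
The derivatives of $\hat R_tQ_i$ and $R_t'W_i$ are $\hat R_tB_{il}(t,\sigma)g$ and $R_t'\Lambda_{il}(t,\sigma)g$. By \eqref{eq:exp} both have size $O(\kappa^5)$, which suffices for the last two entries of $\bO$.

The derivative of $\Gamma_i'$ is \eqref{eq:DGp}. For $F\in\{u_i(t),Q_i(t),W_{i,t}\}$, formula \eqref{eq:DJ} gives
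\[
 D_h(D_j^sF)=(D_hDF)J_j(0,s)+2\int_0^s(D_j^rF)\,\pi_r^*\Pi_j[y_j(r)]K_j(r,s)\dd r.
\]
Here $D_hDF$ is \eqref{eq:DK}, \eqref{eq:DB} or \eqref{eq:DGp} at $s=0$. Multiplication by $J_j(0,s)$ turns its last factor $K_i(r,0)$ or $K_i'(r,0)$ into $K_{ij}(r,s)$ or $\pi_r\Lambda_{ij}(r,s)$. Every term is thus built from $S$, $\Pi$, $\pi$ and entries of $\bO$, and Lemma~\ref{lem:flat} applies to it:
\begin{itemize}[leftmargin=1.6em]
\item for $K$, use (c) with $O=\pi_r^*\Pi$;
\item for $\hat R_tB$, use (a) with $R=\hat R_t$ or $R=\hat R_tB(t,r)\pi_r^*\Pi\in\Sch_2\subset\Sch_p$;
\item for $\Gamma'$ and $\Lambda$, use (d); the exceptional factor, if any, is $\pi_r\Gamma'$, $\pi_r\Lambda$ or $\Pi\pi_r\Lambda^*$.
\end{itemize}
Each $r$-integral has three factors, at least two of which are of type $K$. H\"older's inequality with $\frac12+\frac14+\frac14=1$ bounds it. A term without an integral has either two factors $K$ sharing a time, possibly with a factor $S$, or three factors $K$ sharing the marked time $0$. Such terms occur only in the $L^2$ entries, and $L^4\cdot L^4\subset L^2$. The equivalence of Gaussian moments lets us move $\E_g$ inside the time norms. The derivative of $\hat R_tB$ is therefore $O(\kappa^{10})$, and those of $K,\Gamma',\Lambda$ are $O(\kappa^{15})$. This proves \eqref{eq:lip}.

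Because of the summand $A^{1-d_*/2}$, a bound on $\Xi$ bounds $Q_i$ in $L^2_T\cV_i$. So $\Xi$ tends to infinity at the boundary of the existence set, and $\min\{\Xi,4\}$ is locally Lipschitz on $C^1$. For a linear map $T$ we have $\norm{Th}\le|h|\,\norm{Tg}_{L^2_g}$. Hence \eqref{eq:lip} at the marked time $\sigma=0$ gives the Lipschitz bound along $\cH$. Functions that are Lipschitz along $\cH$ are almost surely differentiable along $\cH$ \cite[Section 5.11]{Bog}, and \eqref{eq:Dchi} follows from \eqref{eq:lip} in the same way.

For \eqref{eq:poinc} we use Pisier's Banach-valued Poincar\'e inequality \cite[Theorem 2.2]{Pisier},
\[
 \E\norm{F-\E F}^2\le\tfrac{\pi^2}4\,\E\norm{F'(\Psi)[\Psi']}^2,
\]
where $\Psi'$ is an independent copy of $\Psi$. It is proved by differentiating along $\Psi\cos\tau+\Psi'\sin\tau$, so it applies to $F=\chi\bO$. The directional derivative of this function has norm $O(\tn{(D\bO)g}\mathbf 1_{\{\Xi\le4\}})$.
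\end{proof}

\subsection{Control of the means}

Now take $\theta=\theta_k$. The bootstrap hypothesis on $[0,T]$ is
\begin{equation}\label{eq:boot}
 \Prob(\Xi\le2)\ge\tfrac12\qquad\text{for every test system}.
\end{equation}
By Gaussian concentration, a function that is $L$-Lipschitz along $\cH$ exceeds its median by $1$ with probability at most $e^{-1/(2L^2)}$. So \eqref{eq:boot} and Lemma~\ref{lem:lip} give
\begin{equation}\label{eq:rare}
 \Prob(\chi\ne1)\le e^{-c/\kappa^2},\qquad \E\int\tn{D^\sigma\chi}^2\dd\nu(\sigma)\le\kappa^{20}.
\end{equation}
A \emph{component} is the value, at one point $(t,s)$, of one entry of $\theta^{-|I|}\Delta_I\bO$. Events involving a component are understood to include the existence of the solutions.

\begin{lemma}[Typical size of a component]\label{lem:mean}
Assume \eqref{eq:boot}. Let $X$ be a component and $\ell$ a linear functional of norm one. If $X$ belongs to the entry $Q$, assume that we are in the Wick case. Then $\Prob(|\ell(X)|\le C\kappa)\ge1/2$.
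\end{lemma}

\begin{proof}
We construct a new test system, depending on $\ell$. It marks $t$ and $s$ and contains the test used in $X$. Write $\ol F=\E[\chi F]$ for its cutoff. By \eqref{eq:poinc} and \eqref{eq:rare}, it suffices to arrange $|\ell(\ol X)|\lesssim\kappa$.

\emph{Choice of tests.} Put
\[
 \wt U_{j,s}=\chi W_{j,s}+D_j^s\chi,\qquad U_{j,s}=\wt U_{j,s}-\chi Z_{j,s}.
\]
We assign exponents and sizes to random vectors as follows.
\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
vector & $\zeta$ & $Q(t),\ \dot Z_t,\ Z_t$ & $W_t,\ \wt U_t$ & $D^t\chi$ & $U_t$\\
\midrule
exponent $b$ & $2$ & $p$ & $q$ & $\infty$ & $2$\\
size & $1$ & $\kappa^4$ & $\kappa^3$ & $\kappa^{10}$ & $\kappa^3$\\
\bottomrule
\end{tabular}
\end{center}
The meaning is this. Given a vector $V$ in the table and $\norm R_b\le1$, one can prescribe tests so that $\mathbf 1_{\{\Xi\le4\}}RV$ has the stated size in $L^2(\Prob)$, up to a constant. This can be done at a marked time, or in $L^2(\mathrm dt)$. For $Q$ and $W$ the test is $R$ itself. For $\dot Z$ and $Z$ it is $R_r=R\pi_r^*\Pi$, $r\in[0,T]$. No test is needed for $\zeta$ or, by \eqref{eq:rare}, for $D^t\chi$. A bounded number of tests can be prescribed at once, by taking their direct sum and dividing by their number.

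If $1/b\ge1/b_1+1/b_2$, a bilinear form of norm one in $\Sch_b$ factors as $\ip{R_1\cdot}{R_2\cdot}$ with $\norm{R_n}_{b_n}\le1$. For suitable tests, its mean on two vectors with exponents $b_1,b_2$ is therefore bounded by the product of their sizes.

We suppress the array differences below. Expanding $\Delta_I$ produces a bounded number of terms of the same form, in which some factors are replaced by normalized differences. Each such term is given its own tests.

Apply \eqref{eq:fdt} at level $j$ to the scalar components of $\chi F$, where $F$ is $1$, $u_i(t)$, $Q_i(t)$ or $W_{i,t}$. This gives
\begin{equation}\label{eq:master}
 \ol{D_j^sF}+\E[F\otimes U_{j,s}]=\E[\chi F\otimes\zeta].
\end{equation}
The right side does not depend on $(j,s)$.

\emph{The entry $K$.} Compare $(j,s)$ with $(i,t)$ in \eqref{eq:master}:
\[
 \ol{K_{ij}(t,s)}=S_{i,t}\Bigl(\E\chi+\E\bigl[(\zeta+Z_{i,t})\otimes(U_{i,t}-U_{j,s})\bigr]\Bigr).
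\]
The functional $O\mapsto\ell(S_tO)$ has norm at most $\kappa^6$ on compact operators. It is therefore a form of norm at most $\kappa^6$ in $\Sch_1$. Using the exponents $(2,2)$, we get $|\ell(\ol K)|\lesssim\kappa^6$.

\emph{The entry $B$.} In the same way,
\begin{equation}\label{eq:meanB}
 \ol{B_{ij}(t,s)}=2[\ol{u_i(t)}]S_{i,t}+\E\bigl[Q_i(t)\otimes(U_{i,t}-U_{j,s})\bigr].
\end{equation}
We have $\ol{u(t)}=S_t\E[\chi(\zeta+Z_t)]$. By Lemma~\ref{lem:flat}(a), the functional $h\mapsto\ell(\hat R_t[S_th]S_t)$ has norm $O(\kappa^{12})$, so the first term contributes $O(\kappa^{12})$. In the second term $\hat R_t\in\Sch_p$ and $\ell\in\Sch_2$, so it contributes $O(\kappa^4\kappa^3)$.

\emph{The entry $\Gamma'$.} We show that tests can be chosen so that
\begin{equation}\label{eq:meanG}
 |\ell(\ol{\Gamma'(t,s)})|\lesssim\kappa^7\norm\ell_b
 \qquad\text{whenever}\quad\frac1b\ge\max\Bigl\{\frac12,\frac1p+\frac1q\Bigr\}.
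\end{equation}
This includes the dual exponent of $\rho$, for which $1/b=1/2+1/q$. By \eqref{eq:sympl},
\begin{equation}\label{eq:Gsplit}
 \ol{\Gamma'(t,s)}=\ol{\sL\Gamma(t,s)}-\ol{\sL\Gamma(s,t)}^{\,*}+\ol{\cT\Gamma(t,s)}.
\end{equation}
By \eqref{eq:TG}, \eqref{eq:Dchi} and Lemma~\ref{lem:flat}(b), the last term is $O(\kappa^{10})$ in $\Sch_2$. Since $\sL\Gamma(t,s)=-\int_s^t\pi_r^*\Pi B(r,s)\dd r$, formula \eqref{eq:meanB} gives
\[
 \ol{\sL\Gamma(t,s)}=-2\int_s^t\pi_r^*\Pi[\ol{u(r)}]S_r\dd r
 +\int_s^t\E\bigl[\dot Z_r\otimes(\wt U_r-\wt U_s)\bigr]\dd r
 -\int_s^t\!\!\int_s^r\ol{\dot Z_r\otimes\dot Z_\sigma}\dd\sigma\dd r.
\]
The double integral cannot be estimated in $\Sch_\rho$ by the table. However, it is unchanged when one exchanges $s$ and $t$ and takes the adjoint. It therefore cancels in \eqref{eq:Gsplit}. The middle term and its exchanged version contribute $O(\kappa^7)$, using the exponents $(p,q)$. The first term and its exchanged version add up to
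\[
 -2S_r^*[\ol{u(r)}]S_r\Big|_{r=s}^{r=t}+2\int_s^tS_r^*[\ol{\dot u(r)}]S_r\dd r,
 \qquad \dot u(r)=\Pi\pi_r(\zeta+Z_r).
\]
By Lemma~\ref{lem:flat}(b) and Fubini's theorem, applying $\ell$ gives a linear functional of $\E[\chi\zeta]\in\cH$ and $\ol Q\in L^1_TH^a$, of norm $O(\kappa^{12})\norm\ell_2$. Rank-one tests bound it by $O(\kappa^{12})\norm\ell_2$. This proves \eqref{eq:meanG}.

\emph{The entries $\Lambda$ and $W$.} Comparing with $s=0$ in \eqref{eq:master} gives
\[
 \ol{\Lambda_{ij}(t,s)}=\ol{\Gamma_i'(t,0)}+\E\bigl[W_{i,t}\otimes(D\chi-U_{j,s})\bigr],
 \qquad \ol{W_t}=\ol{Z_t}+\E[D\chi-D^t\chi].
\]
By \eqref{eq:meanG} and the exponents $(q,2)$, the first contributes $O(\kappa^6)$. The second contributes $O(\kappa^4)$.

\emph{The entry $Q$ in the Wick case.} Take $F=u(t)$ and $s=t$ in \eqref{eq:master}, at a single level. Multiplying on the right by $S_t^*$ gives
\[
 \E\bigl[\chi\,(u(t)\otimes u(t)-S_tS_t^*)\bigr]=\E\bigl[u(t)\otimes S_t\wt U_t\bigr].
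\]
The diagonal of the left side is $\ol{Q(t)}$. Let $\norm\phi_{H^{-a}}\lesssim1$ and put $O=S_t^*[\phi]S_t$. One more Gaussian integration by parts yields
\begin{align*}
 \ip{\ol{Q(t)}}\phi&=\E\ip{\zeta+Z_t}{O\wt U_t}\\
 &=\tr\bigl(O\,\ol{\Gamma'(t,0)}\bigr)+\E\ip{Z_t}{O\wt U_t}+\E\ip{D\chi}{OW_t}+\E\ip\zeta{OD^t\chi}.
\end{align*}
By Lemma~\ref{lem:flat}(b), $\norm O_{d_*/2}\lesssim\kappa^{12}$. The last two terms only need $O\in\Sch_2$. The first two need
\[
 \frac2{d_*}\ge\frac1p+\frac1q=2-\frac5{d_*},
\]
which is the condition $d_*\le7/2$. So the mean is $O(\kappa^{12})$.

In every case the bound, multiplied by the weight of the entry in $\bO$, is $O(\kappa)$.
\end{proof}

Outside the Wick case we impose a centering condition: for all $t\le T$ and all unit $\phi\in H^{-a}$,
\begin{equation}\label{eq:center}
 \Prob\bigl(|\ip{Q_k(t)}\phi|\le\kappa^{9/2}\bigr)\ge\tfrac12,\qquad
 \Prob\bigl(|\ip{Q_{k+1}(t)-Q_k(t)}\phi|\le\kappa^{9/2}\theta_k\bigr)\ge\tfrac12.
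\end{equation}

\begin{proposition}[Self-improvement]\label{prop:improve}
Assume \eqref{eq:boot}, and assume either the Wick case or \eqref{eq:center}. Then $\Prob(\Xi\le1)\ge9/10$ for every test system.
\end{proposition}

\begin{proof}
Fix a test system and a component $X$. Put $v=\E\norm{\chi X-\E[\chi X]}$, and let $\ell$ be a norming functional for the deterministic vector $\E[\chi X]$. By Lemma~\ref{lem:mean} or \eqref{eq:center}, $|\ell(X)|\le C\kappa^{1/2}$ with probability at least $1/2$. By Markov's inequality and \eqref{eq:rare}, this event meets the event on which $\chi=1$ and $\norm{X-\E[\chi X]}\le4v$. Hence
\[
 \norm{\E[\chi X]}\le4v+C\kappa^{1/2}.
\]
By Minkowski's inequality and \eqref{eq:poinc}, the norm of $v$ in the variables $(t,s)$ is $O(\kappa)$. So $\tn{\E[\chi\bO]}\lesssim\kappa^{1/2}$, and \eqref{eq:poinc} gives $\E[\chi\Xi]\lesssim\kappa^{1/2}$. Markov's inequality and \eqref{eq:rare} finish the proof.
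\end{proof}

\subsection{Dyadic assembly}

The failure probabilities just obtained are not summable in $k$. We replace the union bound by a localization argument for the Gaussian Dirichlet form.

\begin{lemma}[One event for all levels]\label{lem:ims}
Suppose that \eqref{eq:boot} holds on $[0,1]$ for each pair of levels $(j,j+1)$ with $j<k$. For every test system there are events $\Omega_0\supset\dots\supset\Omega_k$, with $\Omega_j$ determined by the levels up to $j$, such that $\Prob(\Omega_k)\ge1/2$ and, on $\Omega_k$,
\begin{equation}\label{eq:cauchy}
 \norm{\bO_{j+1,j+1}-\bO_{jj}}\le4\theta_j^{1/2}\quad(j<k),\qquad \norm{\bO_{kk}}\le4\kappa^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $n_j$ be the largest integer with $4^{n_j}\le\theta_j^{-1/2}$, so that $n_j\gtrsim j+1$. Put
\[
 f_j=\frac1{n_j}\sum_{n=1}^{n_j}\varphi\bigl(\Xi_j(4^n\theta_j)\bigr),\qquad
 \Omega_j=\bigcap_{i<j}\{f_i>0\}.
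\]
If $f_j>0$, then $\Xi_j(\theta_j^{1/2})\le4$. So \eqref{eq:cauchy} follows from \eqref{eq:diag}, \eqref{eq:small} and $\bO_{00}=0$. By \eqref{eq:boot}, $\Prob(f_j<1)\le1/2$.

Write $\Xi_j(\theta)=x+x'/\theta+x''/\theta^2$. On $\Omega_j$ we have $x\le2$, so $\Xi_j(\theta)\le4$ implies $\Xi_j(4\theta)\le5/2$. Thus at most one summand of $f_j$ has a nonzero derivative there. Lemma~\ref{lem:lip} gives $|Df_j|\lesssim\kappa/n_j$ on $\Omega_j$.

For an event $G$, let $\lambda(G)$ be the infimum of $\E|D\psi|^2$ over Malliavin differentiable $\psi$ that vanish off $G$ and satisfy $\E\psi^2=1$. The scalar Poincar\'e inequality gives $\lambda(G)\ge1-\Prob(G)$. Given such a $\psi$ for $G=\Omega_j$, put $\psi_1=\psi\sin(\pi f_j/2)$ and $\psi_2=\psi\cos(\pi f_j/2)$. They vanish off $\Omega_{j+1}$ and off $\{f_j<1\}$, respectively, and
\[
 \psi_1^2+\psi_2^2=\psi^2,\qquad |D\psi_1|^2+|D\psi_2|^2=|D\psi|^2+\tfrac{\pi^2}4\psi^2|Df_j|^2.
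\]
Hence $\min\{\lambda(\Omega_{j+1}),1/2\}\le\lambda(\Omega_j)+C\kappa^2n_j^{-2}$. Since $\lambda(\Omega_0)=0$ and $\sum_jn_j^{-2}\lesssim1$, induction gives $\lambda(\Omega_k)\lesssim\kappa^2$. Therefore $\Prob(\Omega_k)\ge1-C\kappa^2$.
\end{proof}

\subsection{Continuation in time and the counterterms}

\begin{lemma}[Recentering]\label{lem:center}
Assume \eqref{eq:boot} on $[0,T]$, and put $X=Q_{k+1}(T)-Q_k(T)$. There is a deterministic $e\in\cV_{k+1}$ such that
\[
 \Prob\bigl(|\ip{X-e}\phi|\le C\kappa^5\theta_k\bigr)\ge\tfrac9{10}\qquad\text{for all unit }\phi\in H^{-a}.
\]
\end{lemma}

\begin{proof}
It suffices to consider unit functionals $\phi$ on the finite-dimensional space $\cV_{k+1}\subset H^a$. Set $X=0$ where it is undefined, and let $m(\phi)$ be the midpoint of the set of medians of $\ip X\phi$. Then $m(-\phi)=-m(\phi)$.

Take finitely many unit $\phi_n$ and weights $\alpha_n\ge0$ with $\sum\alpha_n=1$. The operator $(\sqrt{\alpha_n}\phi_n)_n$ has Hilbert--Schmidt norm one, so it is a valid test at the marked time $T$. Let $m_n$ and $v_n^2$ be the mean and variance of $\chi\ip X{\phi_n}$. By \eqref{eq:poinc}, $\sum\alpha_nv_n^2\lesssim(\kappa^5\theta_k)^2$. By \eqref{eq:rare}, with probability at least $9/10$ we have $\chi=1$ and $|\ip X{\phi_n}-m_n|\le4v_n$. In particular $|m(\phi_n)-m_n|\le4v_n$.

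For a single $\phi$, this shows that $\ip X\phi$ is within $O(\kappa^5\theta_k)$ of $m(\phi)$ with probability at least $9/10$. If $\sum\alpha_n\phi_n=0$, then $\sum\alpha_nm_n=0$, and so $\sum\alpha_nm(\phi_n)\le\delta:=C\kappa^5\theta_k$. Consequently
\[
 \phi\longmapsto\inf\Bigl\{\sum_n\alpha_n\bigl(\delta-m(\phi_n)\bigr):\ \alpha_n\ge0,\ |\phi_n|=1,\ \sum_n\alpha_n\phi_n=\phi\Bigr\}
\]
is a finite sublinear functional. By the Hahn--Banach theorem it dominates some $-\ip e\cdot$. Thus $m(\phi)-\ip e\phi\le\delta$ for all unit $\phi$. Replacing $\phi$ by $-\phi$ gives the lower bound.
\end{proof}

\begin{proposition}[Uniform bound at every level]\label{prop:all}
There are bounded Borel functions $c_k:[0,1]\to\cV_k$ such that \eqref{eq:boot} holds on $[0,1]$ for every $k$. If $d_*\le7/2$, one can take $c_k=\sigma_{N_k}$.
\end{proposition}

\begin{proof}
We first treat the general case, by induction on $k$. We take $c_k(0)=\sigma_{N_k}$. Each $c_{j+1}-c_j$ will be constant on intervals $(n\eta_j,(n+1)\eta_j]$, with jumps of $H^a$ norm at most $2\kappa^{9/2}\theta_j$. Suppose that $c_0,\dots,c_k$ have been constructed. Lemma~\ref{lem:ims}, with the test $\phi$ at a marked time $t$, gives the first half of \eqref{eq:center} on $[0,1]$.

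At $T=0$ we have $K=S_0$, $B=2[S_0\zeta]S_0$ and $\Gamma'=\Lambda=0$, $W=0$, while $Q$ is the Wick square of $S_0\zeta$. Lemma~\ref{lem:flat}(a) and \eqref{eq:small} show that $K=O(\kappa^6)$ and that $\hat RB$ and $\hat RQ$ are $O(\kappa^{12})$ in mean square. So \eqref{eq:boot} and \eqref{eq:center} hold at $T=0$.

Suppose that they hold on $[0,T]$. Let $e$ be given by Lemma~\ref{lem:center}. Comparison with \eqref{eq:center} shows that $\norm e_{H^a}\le2\kappa^{9/2}\theta_k$. On $(T,T+\eta]$ define
\[
 c_{k+1}-c_k=(c_{k+1}-c_k)(T)+e.
\]
Here $\eta=\eta_k\le\min_{j<k}\eta_j$ is to be chosen. Below, $C_k$ denotes constants that may depend on $k$, $\kappa$ and the model, but not on $T$, $\eta$ or the tests.

Given a test system on $[0,T+\eta]$, restrict it to $[0,T]$, moving any later marked time to $T$ and keeping its tests. Let $\Xi^{\rm old}$ be the resulting norm. By Proposition~\ref{prop:improve}, the event
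\[
 G=\{\Xi^{\rm old}\le1\}\cap\{\norm{\Pi_{k+1}\Psi}_{C^1[0,1]}\le C_k\}
\]
has probability at least $4/5$. On $G$, \eqref{eq:mild} bounds $Z_i$ and $u_i$ by $C_k$ up to time $T$. Using a system that marks a given time $t$, we see that the deterministic function $c_i(t)=u_i(t)^2-Q_i(t)$ is also bounded by $C_k$.

For $\eta$ small, ODE theory now extends both solutions to $T+\eta$ on $G$. By their defining equations, $K,B,\Gamma',\Lambda,W$ and $u^2$ are bounded and Lipschitz in their time variables, with constants $C_k$. Each $c_{j+1}-c_j$, $j\le k$, jumps at most once during the step. Thus, on $G$,
\[
 \Xi\le\Xi^{\rm old}+C_k\eta^{1/4}+C\kappa^{1/2}\le2
\]
if $\eta$ is small enough. This is \eqref{eq:boot} on $[0,T+\eta]$. Also, on $G$ and for $t\in(T,T+\eta]$, the difference $Q_{k+1}(t)-Q_k(t)$ is within $C_k\eta$ of the vector $X-e$ of Lemma~\ref{lem:center}. This gives the second half of \eqref{eq:center}. Since $\eta$ does not depend on $T$, finitely many steps reach $T=1$.

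In the Wick case the same continuation applies. There are no jumps, and \eqref{eq:center} is not needed.
\end{proof}

\subsection{The final theorem}\label{sec:final}

We now drop the assumption $A\ge N_1^2$.

\begin{theorem}[Local theory below spectral dimension four]\label{thm:final}
Let Assumption~\ref{ass} hold with $d<4$. Let $\gamma\ge0$ and $\max\{d,3\}<d_*<4$. There are deterministic $c_N\in L^\infty([0,1]\times M)$ such that, almost surely, for every $r>0$ there is $T\in(0,1]$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item For all $\norm{(v_0,v_1)}_{H^1\times L^2}\le r$ and all dyadic $N$, the solution of \eqref{eq:gal} exists on $[0,T]$. As $N\to\infty$,
\[
 u_N^2-c_N\to\mathcal Q\ \text{ in }L^2_TH^{2-d_*},\qquad
 u_N-P_N\Psi\to v\ \text{ in }C_TH^{3-d_*}.
\]
The limit $u=\Psi+v$ solves $\partial_t^2u+\gamma\partial_tu+Au+\mathcal Q=\sqrt{2\gamma}\,\xi$.
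\item On this ball, $(v,\mathcal Q)$ is a Lipschitz function of $(v_0,v_1)$.
\end{enumerate}
If $d_*\le7/2$, which can be arranged when $d<7/2$, one can take $c_N=\sigma_N$.
\end{theorem}

\begin{proof}
\emph{Raising the low spectrum.} Put $\wt A=\max\{A,N_1^2\}$. The operator $F=\wt A-A$ has finite rank, and the spectral projections of $A$ and $\wt A$ agree for $N\ge N_1$. Their Sobolev norms satisfy
\[
 \norm f_{\wt H^{a_0}}\le N_1^{a_0}\norm f_{H^{a_0}},\qquad
 N_1^{a_0}\norm f_{H^{s_0}}\le\norm f_{\wt H^{s_0+a_0}}.
\]
So $\wt A$ satisfies Assumption~\ref{ass} with $s_0+a_0$ in place of $s_0$, uniformly in $N_1$. Fix $\kappa$ and then $N_1$ so that the preceding results apply to $\wt A$. From now on $S$, $\pi$ and $c_k$ refer to $\wt A$.

Let $\wt\Psi$ be the linear field for $\wt A$ with the same noise and with data $(\wt A^{-1/2}A^{1/2}\Psi(0),\dot\Psi(0))$. It has the stationary law on $[0,1]$, and $\wt\Psi(0)-\Psi(0)$ has finitely many modes. For $N=N_k$, $k\ge1$, set $c_N=c_k+f$. In general we take $f=0$. In the Wick case $f$ is the difference between the Wick counterterms of $A$ and $\wt A$, a bounded function independent of $k$. For the finitely many $N<N_1$, take $c_N=\sigma_N$; they only shorten $T$.

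\emph{An event of probability one.} Take the test system with $R=R'=0$. By Proposition~\ref{prop:all} and Lemma~\ref{lem:ims}, the set of paths $\Omega_\infty=\bigcap_k\Omega_k$ has probability at least $1/2$. By \eqref{eq:cauchy}, on this set $K_k$, $B_k$ and $Q_k$ converge in
\begin{equation}\label{eq:conv}
 L^4(\nu^2;\cX),\qquad L^2\bigl(\nu^2;\Sch_2(\cH,H^{2-d_*})\bigr),\qquad L^2(\nu;H^{2-d_*}).
\end{equation}
Let $\cH_0$ be the rational span of an orthonormal basis of $\cH$. A measurable set that is invariant under the shifts $\wt\Psi\mapsto\wt\Psi+S_\cdot h$, $h\in\cH_0$, has probability $0$ or $1$ \cite[Section 2.5]{Bog}. Apply this to the union of the translates of $\Omega_\infty$. Almost surely, $\wt\Psi=\Psi^\circ+S_\cdot h_0$ for some $\Psi^\circ\in\Omega_\infty$ and $h_0\in\cH_0$.

\emph{A deterministic perturbation.} Let $u_k^\circ,K_k,B_k,Q_k$ be computed from $\Psi^\circ$. For $t\ge0$, the homogeneous solution with data $(w_0,w_1)\in H^1\times L^2$ is $S_th_1$, where $h_1=S_0^*\wt Aw_0+\pi_0^*w_1$ and $S$ is unprojected. Here $|h_1|^2=\norm{w_0}_{\wt H^1}^2+\norm{w_1}_{L^2}^2$. Take $w_0=v_0+\Psi(0)-\wt\Psi(0)$, $w_1=v_1$ and $h=h_0+h_1$. By variation of constants, $u_{N_k}=u_k^\circ+y_k$ solves \eqref{eq:gal} if and only if
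\begin{equation}\label{eq:fixed}
 y_k(t)=K_k(t,0)h-\int_0^tK_k(t,s)\pi_s^*\,n_k(s)\dd s,\qquad n_k=y_k^2-F(u_k^\circ+y_k)-f.
\end{equation}
By Lemma~\ref{lem:flat}(a), the right side of \eqref{eq:fixed} has $L^4_TL^4$ norm at most
\[
 C\norm{K_k(\cdot,0)}_{L^4([0,T];\cX)}|h|+C\norm{K_k}_{L^4([0,T]^2;\cX)}\norm{n_k}_{L^2_TL^2}.
\]
By \eqref{eq:conv}, both norms of $K_k$ tend to zero with $T$, uniformly in $k$, and $Fu_k^\circ$ converges in $C_TL^2$. For small $T$, \eqref{eq:fixed} is therefore a contraction on the unit ball of $L^4_TL^4$, uniformly in $k$ and for $h$ in a bounded set. The fixed points $y_k$ converge and are uniformly Lipschitz in $h$. Finally,
\[
 u_{N_k}^2-c_{N_k}=Q_k+B_k(t,0)h-\int_0^tB_k(t,s)\pi_s^*n_k(s)\dd s+y_k^2-f.
\]
By \eqref{eq:conv}, this converges in $L^2_TH^{2-d_*}$ and is uniformly Lipschitz in $h$. The Duhamel operator maps $L^2_TH^{2-d_*}$ to $C_TH^{3-d_*}$, which gives the remaining claims.
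\end{proof}

\subsection{Examples and the two thresholds}\label{sec:examples}

\begin{corollary}[Manifolds, rough domains, fractional dispersion]\label{cor:ex}
Theorem~\ref{thm:final} applies, with Wick renormalization, to:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item $A=1-\Delta$ on any closed Riemannian three-manifold;
\item $A=1-\operatorname{div}(\mathbf a\nabla)$ with Dirichlet conditions on any bounded open subset of $\R^3$, where $\mathbf a$ is symmetric, measurable, bounded and uniformly elliptic.
\end{enumerate}
It also applies to $A=(1-\Delta)^\alpha$ on a closed $n$-manifold for $\alpha>n/4$, with Wick renormalization for $\alpha>2n/7$.
\end{corollary}

\begin{proof}
In (i) and (ii), Nash's inequality gives $\norm{e^{-tA}}_{L^2\to L^\infty}\le Ct^{-3/4}$ \cite{Davies}. Taking $t=N^{-2}$ gives the Bernstein inequality with $d=3$. Since $H^1\cap L^\infty$ is an algebra and $H^{s_0}\subset L^\infty$ for $s_0>d/2$, the product inequality holds with $a_0=1$. The same argument gives $d=n$ on a closed $n$-manifold. Passing from $A$ to $A^\alpha$ preserves Assumption~\ref{ass} and replaces $d$ by $d/\alpha$.
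\end{proof}

The range $\alpha>2n/7$ is also the range in which the equal-gain window for the centered block in \cite{Zhao} is nonempty. The next proposition shows that, without further assumptions on $A$, a new divergence can appear exactly at the corresponding dimension $7/2$. Its first part is the known variance blowup; see \cite{OO,OT}. Both parts concern Picard iterates. We do not claim that the full solutions diverge.

Take $\gamma=0$, $v_0=v_1=0$ and $c_N=\sigma_N$, and write $\Psi_N=P_N\Psi$. Place a parameter $\tau$ in front of the nonlinearity in \eqref{eq:gal} and expand $u_N=\Psi_N+\tau u^{(1)}+\tau^2u^{(2)}+\cdots$. The coefficient of $\tau^2$ in $\int(u_N^2-\sigma_N)\dd\mu$ has mean
\[
 m_N(t)=\E\int\bigl((u^{(1)})^2+2\Psi_Nu^{(2)}\bigr)\dd\mu.
\]

\begin{proposition}[Divergence at the thresholds]\label{prop:sharp}
Let $T>0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
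\item For $A=1-\Delta$ on $\mathbb T^4$, the variance of $\int_0^T\!\int\Psi_N^2\dd\mu\dd t$ tends to infinity.
\item There is an operator satisfying Assumption~\ref{ass} with $d=7/2$ for which $\int_0^Tm_N(t)\dd t\to-\infty$ along $N=4\cdot16^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i) the variance is $2\sum_{\omega_n\le N}\omega_n^{-4}\iint\cos^2((t-s)\omega_n)\dd t\dd s$, which grows like $\log N$.

For (ii), let $G=(\mathbb Z/2)^{14}$ and let $M=G^{\mathbb N}$ carry its Haar probability measure. Its characters $e_x$ take the values $\pm1$ and are indexed by finitely supported sequences $x$ in $G$. The level of $x\ne0$ is the largest $n$ with $x_n\ne0$, and $0$ has level $0$. For $x$ of level $n\ge1$, put $L=16^n$. Set $\omega_x=L$ if the first bit of $x_n$ is $1$, and $\omega_x=2L+1$ otherwise. Set $\omega_0=1$. There are $L^{7/2}$ characters of level at most $n$, which gives the Bernstein inequality. Since $\omega_{x+y}\le3\max\{\omega_x,\omega_y\}$, the space $H^2$ is an algebra.

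Put $C_x(t)=\omega_x^{-2}\cos t\omega_x$ and $g_x=-\dot C_x$. Sums below run over $x+y+z=0$ with all frequencies at most $N$, and $k=C_yC_z$. Wick's formula gives
\begin{align*}
 \E\int(u^{(1)})^2\dd\mu&=4\sum\iint_{0<r<s<t}g_x(t-s)g_x(t-r)k(s-r)\dd r\dd s,\\
 2\E\int\Psi_Nu^{(2)}\dd\mu&=4\sum\iint_{0<r<s<t}g_x(t-s)C_x(t-r)\,\partial_r\bigl(k(s-r)\bigr)\dd r\dd s.
\end{align*}
Integrating by parts in $r$, we obtain
\[
 m_N(t)=4\sum\int_0^tg_x(t-s)\bigl(C_x(t-s)k(0)-C_x(t)k(s)\bigr)\dd s.
\]
Now use $2\cos(t\omega)\sin((t-s)\omega)=\sin((2t-s)\omega)-\sin s\omega$. Up to a function whose integral over $[0,T]$ is $O_T(\omega_x^{-4}\omega_y^{-2}\omega_z^{-2})$, each summand equals
\begin{equation}\label{eq:summand}
 \frac2{\omega_x^3\omega_y^2\omega_z^2}\int_0^t\sin(s\omega_x)\cos(s\omega_y)\cos(s\omega_z)\dd s.
\end{equation}

The two highest levels in a triple coincide. There are $O((LL')^{7/2})$ triples with highest scale $L$ and lowest scale $L'$. Terms of size $O((LL')^{-4})$ therefore have a convergent sum, and this covers the errors above. It also covers \eqref{eq:summand} whenever all the phases $|\omega_x\pm\omega_y\pm\omega_z|$ are $\gtrsim L'$.

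The only other triples have a single level and frequencies $L,L,2L+1$ in some order. For each of the three orders there are $cL^7$ of them, with a fixed $c>0$. Their slow phase is $\pm1$, so together they contribute
\[
 cL^7\,\frac{1-\cos t}{2L^4(2L+1)^2}\Bigl(\frac1{2L+1}-\frac2L\Bigr)+O(L^{-1})
 =-\frac{3c}{16}(1-\cos t)+O(L^{-1}).
\]
The cutoff $N=4\cdot16^n$ retains exactly the levels up to $n$. Hence
\[
 \int_0^Tm_N(t)\dd t=-\frac{3c}{16}(T-\sin T)\,n+O_T(1).\qedhere
\]
\end{proof}

\end{document}
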